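\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{probM}{Problem MFT($\mathcal I$)}
\newtheorem*{probA}{Problem 1}
\newtheorem*{probB}{Problem 2($\mathcal I$)}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{Best and Worst Conditioning Filtrations in LQ McKean--Vlasov Control with Random Coefficients and Additive Noise}
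\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the optimal cost of a linear-quadratic (LQ) conditional McKean--Vlasov control problem can move when the conditioning filtration varies between that of the common noise and that of the controller, independent randomization being allowed. The noise is additive, the initial state is deterministic, the coefficients are adapted to the common noise, and the standard boundedness and positivity conditions hold. When one conditions on the common noise alone, the problem is known to be solved by two decoupled stochastic Riccati equations. We show, in every dimension, that the supremum and the infimum of the optimal cost are given by two obstacle problems in the Loewner order. In these problems one Riccati equation becomes an inequality and the solution of the other becomes the obstacle. The worst case obeys a minimax identity: it is guaranteed, to any accuracy, by a feedback of the state and its conditional mean whose gains do not depend on the filtration. We also characterize when the common-noise filtration is itself the worst one. For a scalar state, both extremes are given by reflected stochastic Riccati equations.
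\end{abstract}

\begin{keyword}
McKean--Vlasov control \sep Information structure \sep Stochastic Riccati inequality \sep Minimax feedback.
\end{keyword}
\end{frontmatter}

\section{Introduction}

In a conditional McKean--Vlasov control problem, the dynamics and the cost involve the conditional law of the state given some public information. Such problems describe a planner who manages a large population, for instance a system of banks whose reserves are compared with their average \cite{Pham}. The public information is usually taken to be the history of a common noise, so that nothing about the private shocks of an agent ever enters the conditioning.

Under this convention the linear-quadratic (LQ) case is well understood. Yong \cite{Yong} treated deterministic coefficients without common noise by separating the mean from the fluctuation, and Pham \cite{Pham} allowed coefficients adapted to a common noise. For additive noise, Hounkpe, Firoozi and Gao \cite{HFG} proved that the problem splits into two independent classical problems. Their optimal feedback is built from two decoupled stochastic Riccati equations, with solutions $L$ for the conditional mean and $\Pi$ for the fluctuation. More general random coefficients have been handled by Lagrange multipliers \cite{XX} and by operator Riccati equations \cite{WY}. In each of these works the averaging operator is prescribed.

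In this paper, we ask how the solution in \cite{HFG} depends on that prescription. If private shocks may become public, in part, with delay or at random times, what are the largest and the smallest optimal costs? Is there one feedback law that protects the planner against all such disclosures? A disclosure moves part of the fluctuation into the conditional mean, and the amount moved depends on the earlier controls. The mean and the fluctuation can therefore no longer be optimized independently. Nor do the two obvious models bracket the answer: the worst cost can exceed both the cost without disclosure and the cost under full disclosure by an arbitrary factor.

We answer both questions for the model of \cite{HFG}, under its boundedness and positivity conditions and with a deterministic initial state. Let $D$ be the intensity of the private noise. Up to a term that does not depend on the filtration, the worst cost is the infimum of $\frac12\E\int_0^T\tr(D_t\T P_tD_t)dt$ over the supersolutions $P$ of the equation for $\Pi$ that stay above $L$. The best cost is the supremum of the same functional over the subsolutions that stay below $L$. Replacing $\Pi$ by such a supersolution in the feedback of \cite{HFG} guarantees the corresponding bound for every filtration. Hence knowing the disclosure mechanism in advance does not improve the worst-case cost.

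The closest precedents come from Gaussian information design. Tamura \cite{Tamura} reduced static quadratic persuasion to a semidefinite program over covariances, and Sayin, Akyol and Ba\c{s}ar \cite{SAB} developed a discrete-time multistage version. The idea of optimizing a covariance path and then realizing it by a linear sensor also appears in \cite{TKPM}. Our best-case formula carries this idea to continuous time, random coefficients and a jointly optimized control. In continuous time, A\"id et al.\ \cite{ABCC} select a fixed observation device for a receiver who does not see the state, and Gu and Zhang \cite{GZ} study filtrations as controls under an immersion-type hypothesis, which we do not impose. Lauri\`ere, Neufeld and Park \cite{LNP} consider robustness to uncertainty about the common noise itself. We know of no earlier counterpart of the worst-case formula, in which the filtration is chosen first and a fully informed controller then responds optimally. Its proof uses conjugate duality in the spirit of Bismut \cite{Bismut}: we design a disclosure of the \emph{adjoint} process, which bounds the cost of all controls at once. Obtaining subsolutions by convex duality follows the pattern of \cite{FV}.

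Section~\ref{sec:form} sets up the model. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which rests on a cost identity (Lemma~\ref{lem:cost}), a construction of filtrations (Lemma~\ref{lem:real}) and a separation argument (Lemma~\ref{lem:sep}). Theorem~\ref{thm:crit} then decides when the model of \cite{HFG} is the worst case, and Corollary~\ref{cor:scalar} solves the scalar problem. Section~\ref{sec:concl} concludes. The three lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:form}

We first fix notation. A complete probability space carries independent Wiener processes $W^0$ and $W$ on $[0,T]$, of dimensions $1$ and $k$, and a uniform random variable independent of both. The augmented filtration of $W^0$ is $\cF^0$. For a filtration $\mathcal H$, let $L^p_{\mathcal H}$ be the space of $\mathcal H$-progressive processes in $L^p(dt\otimes d\mathbb P)$. The space $\mathbb S^n$ of symmetric matrices carries the Loewner order, and monotonicity of $\mathbb S^n$-valued processes refers to this order. We write
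\[
|x|_Q^2:=x\T Qx,\qquad \langle X,Z\rangle:=\E\int_0^T\tr(X_t\T Z_t)\,dt,\qquad \|X\|_1:=\E\int_0^T|X_t|\,dt .
\]
The matrix quadratic variation of $M$ is $[M]$. Time indices are often omitted.

\begin{definition}[Information Structure]
An \emph{information structure} is a pair $\cI=(\cG,\cF)$ of filtrations satisfying the usual conditions, such that $\cF^0_t\subset\cG_t\subset\cF_t$ for all $t$ and $(W^0,W)$ is an $\cF$-Wiener process. It is \emph{Brownian} if $\cG$ is the augmented filtration of an $(n+1)$-dimensional Wiener process $(W^0,O)$, where $n$ is the state dimension. The process $O$ need not be an $\cF$-martingale.
\end{definition}

Given $\cI$, we denote by $\hat h_t=\E[h_t|\cG_t]$ the $\cG$-optional projection of a process $h$, and set $\check h:=h-\hat h$.

\begin{probM}
Minimize, over $\R^d$-valued $u\in L^2_{\cF}$,
\begin{align*}
J_\cI(u)=\frac12\E\Big\{\int_0^T\big[&|x-H\hat x|_Q^2+2(x-H\hat x)\T Su+|u|_R^2\\
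&+2\zeta\T(x-H\hat x)+2\varpi\T u\big]dt+|x_T-H\hat x_T|^2_{Q_T}\Big\},
\end{align*}
subject to
\[
dx_t=(A_tx_t+F_t\hat x_t+B_tu_t+b_t)dt+D_tdW_t+D^0_tdW^0_t,\qquad x_0=\xi\in\R^n .
\]
The infimum is denoted by $V(\cI)$.
\end{probM}

The following conditions are those of \cite{HFG} and are in force throughout.

\begin{assumption}\label{ass}
We have $A,F,B,Q,S,R\in L^\infty_{\cF^0}$ and $b,D,D^0,\zeta,\varpi\in L^2_{\cF^0}$. The matrix $H$ is constant, and $Q_T$ is bounded and $\cF^0_T$-measurable. The matrices $Q,R,Q_T$ are symmetric, with $R\ge\delta I$ for some $\delta>0$, $Q-SR^{-1}S\T\ge0$ and $Q_T\ge0$.
\end{assumption}

Let $\cF^1$ be the augmented filtration of $(W^0,W)$. The problem of \cite{HFG} corresponds to $\cI_0:=(\cF^0,\cF^1)$, and full disclosure corresponds to $\cI_1:=(\cF^1,\cF^1)$. In the interbank interpretation, $\cG_t$ contains the common noise and the public record of a bank, such as its ratings and audit results. Then $\hat x_t$ is the average reserve of the banks with the same record. Our aim is to compute $\sup_\cI V(\cI)$ and $\inf_\cI V(\cI)$.

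\section{Obstacle Approach}\label{sec:main}

We start by removing the part of the problem that does not depend on $\cI$. Set $\bar Q:=(I-H)\T Q(I-H)$, $\bar S:=(I-H)\T S$ and $\bar\zeta:=(I-H)\T\zeta$, and define $\bar Q_T$ likewise.

\begin{probA}
Minimize, over $v\in L^2_{\cF^0}$,
\[
\bar J(v)=\frac12\E\Big\{\int_0^T\big[|y|^2_{\bar Q}+2y\T\bar Sv+|v|_R^2+2\bar\zeta\T y+2\varpi\T v\big]dt+|y_T|^2_{\bar Q_T}\Big\},
\]
where $dy=[(A+F)y+Bv+b]dt+D^0dW^0$ and $y_0=\xi$.
\end{probA}

This is the first auxiliary problem of \cite{HFG}. It has a unique optimal pair $(y^*,v^*)$, and we call its value $V_1$.

\begin{probB}
This is Problem MFT($\cI$) with $\xi,b,D^0,\zeta,\varpi$ set to zero. Its state, control, cost and value are denoted by $z$, $\alpha$, $\breve J_\cI$ and $V_2(\cI)$, so that
\begin{equation}\label{eq:z}
dz=(Az+F\hat z+B\alpha)dt+D\,dW,\qquad z_0=0 .
\end{equation}
\end{probB}

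Define the Riccati operator
\[
\cR_t(P):=A_t\T P+PA_t+Q_t-(PB_t+S_t)R_t^{-1}(PB_t+S_t)\T ,
\]
and let $\bar\cR$ be the same operator with $(A+F,\bar Q,\bar S)$ in place of $(A,Q,S)$. By \cite[Theorem 5.3]{Tang}, the equations
\begin{equation}\label{eq:ric}
d\Pi=-\cR(\Pi)dt+\Psi^0dW^0,\quad\Pi_T=Q_T;\qquad dL=-\bar\cR(L)dt+\bar\Psi^0dW^0,\quad L_T=\bar Q_T
\end{equation}
have unique solutions with $\Pi,L$ bounded, continuous and nonnegative, and $\Psi^0,\bar\Psi^0\in L^2_{\cF^0}$.

\subsection{Well-posedness}

Conditional expectation is a contraction in $L^2$. Picard iteration and Gronwall's inequality therefore give unique solutions of the state equations, with estimates that do not depend on $\cI$.

For symmetric $P\in L^\infty_{\cF^0}$, consider the feedback
\begin{equation}\label{eq:fb}
u^P:=v^*-R^{-1}\big[(PB+S)\T(x-\hat x)+(LB+\bar S)\T(\hat x-y^*)\big].
\end{equation}
Its gains do not depend on $\cI$. For $\cI=\cI_0$ and $P=\Pi$, it is the optimal control of \cite[Theorem 3]{HFG}. Its counterpart in Problem 2($\cI$) is $\alpha^P:=-R^{-1}[(PB+S)\T\check z+(LB+\bar S)\T\hat z]$.

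The substitution $\alpha\mapsto\alpha+R^{-1}S\T(z-H\hat z)$ is an affine homeomorphism of $L^2_\cF$. It turns Problem 2($\cI$) into the problem with $S=0$ and with
\[
(A-BR^{-1}S\T,\ F+BR^{-1}S\T H,\ Q-SR^{-1}S\T)
\]
in place of $(A,F,Q)$. It leaves $\cR$ and $\bar\cR$ unchanged and maps $\alpha^P$ to $\alpha^P$. \emph{In all proofs concerning Problem 2($\cI$) we therefore take $S=0$}, and we write $\Lambda:=BR^{-1}B\T$. By orthogonality, $2\breve J_\cI(\alpha)$ then equals
\begin{equation}\label{eq:split}
\mathcal J(z,\alpha):=\E\Big\{\int_0^T\!\big(|\hat z|^2_{\bar Q}+|\hat\alpha|_R^2\big)dt+|\hat z_T|^2_{\bar Q_T}\Big\}
+\E\Big\{\int_0^T\!\big(|\check z|^2_{Q}+|\check\alpha|_R^2\big)dt+|\check z_T|^2_{Q_T}\Big\}.
\end{equation}

The next statement is obtained by the argument of \cite[Theorem 1]{HFG}.

\begin{proposition}[Decomposition]\label{prop:dec}
Under Assumption~\ref{ass}, Problems MFT($\cI$) and 2($\cI$) are uniquely solvable for every $\cI$, and
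\[
V(\cI)=V_1+V_2(\cI),\qquad J_\cI(u^P)=V_1+\breve J_\cI(\alpha^P).
\]
The optimal pair of Problem 2($\cI$) has zero conditional mean given $\cF^0_t$.
\end{proposition}

\begin{proof}
By \eqref{eq:split}, $\breve J_\cI$ is continuous and uniformly convex, so it has a unique minimizer.

Write $\bar h_t:=\E[h_t|\cF^0_t]$. Since $W^0$ is an $\cF$-Wiener process, $\bar h_t=\E[h_t|\cF^0_T]$ for integrable $\cF$-adapted $h$. Hence $d\bar z=[(A+F)\bar z+B\bar\alpha]dt$, and $\bar\alpha=0$ implies $\bar z=0$. In that case the control $v+\alpha$ has the state $x=y+z$, and $x-H\hat x=(I-H)y+(z-H\hat z)$. Conditioning on $\cF_t^0$ removes all cross terms, so
\[
J_\cI(v+\alpha)=\bar J(v)+\breve J_\cI(\alpha)\qquad\text{if }v\in L^2_{\cF^0}\text{ and }\bar\alpha=0 .
\]
Every $u$ has this form, with $v=\bar u$. The same identity for Problem 2($\cI$) itself gives $\breve J_\cI(\alpha)\ge\breve J_\cI(\alpha-\bar\alpha)$, so its minimizer satisfies $\bar\alpha=0$. This proves the statements on solvability and values. Under $\alpha^P$, the process $\bar z$ solves a homogeneous linear equation started at zero. Thus $\alpha^P$ has zero conditional mean and $u^P=v^*+\alpha^P$.
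\end{proof}

\subsection{Best and Worst Costs}

\begin{definition}[Supersolutions and Subsolutions]
Consider the bounded, c\`adl\`ag, $\cF^0$-adapted, $\mathbb S^n$-valued processes $P$ satisfying
\begin{equation}\label{eq:P}
dP_t=-\cR_t(P_t)dt-dK_t+\Psi_tdW^0_t,\qquad P_T=Q_T,
\end{equation}
with $\Psi\in L^2_{\cF^0}$ and $K_0=0$. Such a process belongs to $\cP^+$ if $K$ is nondecreasing and $P_t\ge L_t$ for all $t<T$. It belongs to $\cP^-$ if $K$ is nonincreasing and $P_t\le L_t$ for all $t<T$. A jump at $T$ is allowed.
\end{definition}

The following lemma shows how a disclosure enters the cost. Its proof is in \ref{app:A}.

\begin{lemma}[Cost Identities]\label{lem:cost}
Let $S=0$ and fix $\cI$.

(i) Let $M$ be a square-integrable $\cG$-martingale with $M_0=0$ and $[M,W^0]=0$. Let $\beta\in L^2_\cG$, and let $dh=[(A+F)h+B\beta]dt+dM$ with $h_0=0$. Then
\[
\E\Big\{\int_0^T\!\big(|h|^2_{\bar Q}+|\beta|_R^2\big)dt+|h_T|^2_{\bar Q_T}\Big\}=\E\int_0^T\!|\beta+R^{-1}B\T Lh|_R^2dt+\E\int_{(0,T]}\!\tr(L\,d[M]).
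\]

(ii) If $(z,\alpha)$ satisfies \eqref{eq:z}, then $(h,\beta)=(\hat z,\hat\alpha)$ is as in (i) for some $M$. For $P\in\cP^+\cup\cP^-\cup\{\Pi\}$, with $K=0$ when $P=\Pi$,
\begin{align}
2\breve J_\cI(\alpha)={}&\langle P,DD\T\rangle+\E\int_0^T\big(|\hat\alpha+R^{-1}B\T L\hat z|_R^2+|\check\alpha+R^{-1}B\T P\check z|_R^2\big)dt\notag\\
&+\E\int_{(0,T]}\tr\big((L_t-P_{t-})\,d[M]_t\big)-\E\int_{(0,T]}\check z_t\T\,dK_t\,\check z_t .\label{eq:id}
\end{align}
\end{lemma}

For $\cI_0$, martingale representation gives $M=0$. For $\cI_1$, we have $\check z=0$ and $M=\int D\,dW$. Hence
\begin{equation}\label{eq:two}
V_2(\cI_0)=\tfrac12\langle\Pi,DD\T\rangle,\qquad V_2(\cI_1)=\tfrac12\langle L,DD\T\rangle .
\end{equation}

Identity \eqref{eq:id} yields upper and lower bounds for $V_2(\cI)$. To prove that they are sharp, we use a linear program over conditional covariances. It will be applied once to the state and once to the adjoint process, so we formulate it for general data. Let $\mathsf A,\mathsf Q,\mathsf L$ (of size $n\times n$), $\mathsf B,\mathsf C$ (of size $n\times l$) and $\mathsf R$ (of size $l\times l$) belong to $L^\infty_{\cF^0}$. Let $\mathsf G$ be bounded and $\cF^0_T$-measurable. Assume that $\mathsf Q,\mathsf R,\mathsf G,\mathsf L$ are symmetric and nonnegative, and that $\mathsf L$ is continuous.

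\begin{definition}[Flow]
A \emph{flow} is a tuple $(\Sigma,X,U,\Gamma,\sigma)$ in $L^1_{\cF^0}$, with $\sigma$ symmetric, such that
\[
\begin{pmatrix}\Sigma&X\T\\X&U\end{pmatrix}\ge0,\qquad\Gamma\ge0,\qquad\Sigma_0=0,\qquad\E\sup_t|\Sigma_t|<\infty,
\]
\[
d\Sigma=\big[\mathsf A\Sigma+\Sigma\mathsf A\T+\mathsf BX+X\T\mathsf B\T+\mathsf CU\mathsf C\T+\sigma-\Gamma\big]dt+(\mathsf CX+X\T\mathsf C\T)dW^0 .
\]
Its \emph{source} is $\sigma$, and its \emph{cost} is
\[
c=\langle\mathsf Q,\Sigma\rangle+\langle\mathsf R,U\rangle+\langle\mathsf L,\Gamma\rangle+\E\tr(\mathsf G\Sigma_T).
\]
We let $\mathcal C$ be the convex cone of pairs $(\sigma,c')\in L^1_{\cF^0}\times\R$ such that some flow has source $\sigma$ and cost at most $c'$.
\end{definition}

Here $\Sigma$ represents the covariance that is still private, and $\Gamma$ the rate at which covariance is disclosed. The next lemma, proved in \ref{app:B}, realizes a flow by a filtration even when its source is only approximately the desired one.

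\begin{lemma}[Realization]\label{lem:real}
Take a flow with source $\sigma$ and cost $c$. Let $N\in L^1_{\cF^0}$ and let $Z\in L^2_{\cF^0}$ be of size $n\times k$, with $N\ge ZZ\T$. Let $\varepsilon>0$ and put $\gamma:=\|\sigma-N\|_1+\varepsilon$. Then there are a Brownian information structure and processes $e,w\in L^2_\cF$, with $\hat e=0$ and $\hat w=0$, such that
\begin{equation}\label{eq:e}
de=(\mathsf Ae+\mathsf Bw)dt+\mathsf Cw\,dW^0+Z\,dW+d\rho-dm,\qquad e_0=\rho_0 .
\end{equation}
Here $\rho$ is a continuous square-integrable $\cF$-martingale with $[\rho,W]=0$, and $m$ is a continuous square-integrable $\cG$-martingale with $m_0=0$ and $[m,W^0]=0$. Moreover,
\begin{equation}\label{eq:ecost}
\E\Big\{\int_0^T\big(|e|_{\mathsf Q}^2+|w|_{\mathsf R}^2\big)dt+\int_0^T\tr(\mathsf L\,d[m])+|e_T|^2_{\mathsf G}\Big\}\le c+C\gamma .
\end{equation}
If $\mathsf C=0$ and $N=ZZ\T$, then also $\E|\rho_T|^2\le C\gamma$. The constant $C$ depends only on $n$, $T$ and the bounds of the data.
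\end{lemma}

The variables dual to flows are the following.

\begin{definition}[Certificate]
A \emph{certificate} is a bounded, c\`adl\`ag, $\cF^0$-adapted, $\mathbb S^n$-valued process $Y=Y_0+\mathsf K+\int\Xi\,dW^0$, with $\mathsf K$ of finite variation and $\Xi\in L^2_{\cF^0}$, that has two properties. First, $Y_T=\mathsf G$ and $Y_t\le\mathsf L_t$ for $t<T$. Second, $\mathsf K+\int\mathcal H^\Theta dt$ is nondecreasing for every $\Theta\in L^2_{\cF^0}$ of size $l\times n$, where
\begin{align*}
h^\Theta&:=(\mathsf A+\mathsf B\Theta)\T Y+Y(\mathsf A+\mathsf B\Theta)+\mathsf Q+\Theta\T\mathsf R\Theta,\\
\mathcal H^\Theta&:=h^\Theta+(\mathsf C\Theta)\T\Xi+\Xi\,\mathsf C\Theta+(\mathsf C\Theta)\T Y\mathsf C\Theta .
\end{align*}
\end{definition}

For fixed $\Theta$, the expression $\mathcal H^\Theta$ is affine in $(Y,\Xi)$, so the certificates form a convex set. The following lemma is proved in \ref{app:C}.

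\begin{lemma}[Separation]\label{lem:sep}
Let $\mathcal D\subset L^1_{\cF^0}\times\R$ be a nonempty convex set of pairs $(N,s)$ with $N\ge0$. If $\mathcal D$ is at positive distance from $\mathcal C$, then some certificate $Y$ satisfies $\langle Y,N\rangle>s$ for all $(N,s)\in\mathcal D$. If $\mathsf C=0$ and both the data and the elements of $\mathcal D$ are deterministic, then $Y$ can be taken deterministic, the second property of a certificate being required only for deterministic $\Theta$.
\end{lemma}

We can now state the main result.

\begin{theorem}[Best and Worst Costs]\label{thm:main}
Suppose that Assumption~\ref{ass} holds.

(a) For every $P\in\cP^+$ and every $\cI$, we have $J_\cI(u^P)\le V_1+\frac12\langle P,DD\T\rangle$. Moreover,
\[
\sup_\cI V(\cI)\;=\;V_1+\frac12\inf_{P\in\cP^+}\langle P,DD\T\rangle\;=\;\inf_{P\in\cP^+}\ \sup_\cI J_\cI(u^P).
\]

(b) The best cost is
\[
\inf_\cI V(\cI)\;=\;V_1+\frac12\sup_{P\in\cP^-}\langle P,DD\T\rangle .
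\]

(c) The quantities $\sup_\cI V(\cI)$ and $\inf_\cI V(\cI)$ do not change if only Brownian structures are admitted. If $A,F,B,D,Q,S,R,Q_T$ are deterministic, then deterministic $P$ suffice in (a) and (b).
\end{theorem}

\begin{proof}
\textbf{Step 1: the bounds.} If $P\in\cP^+$, the last line of \eqref{eq:id} is nonpositive, because $P_{t-}\ge L_t$ on $(0,T]$ by continuity of $L$. Both squares vanish for $\alpha=\alpha^P$. If $P\in\cP^-$, the last line is nonnegative for every $\alpha$. Hence, for every $\cI$,
\begin{equation}\label{eq:weak}
\langle P',DD\T\rangle\le2V_2(\cI)\le2\breve J_\cI(\alpha^P)\le\langle P,DD\T\rangle,\qquad P'\in\cP^-,\ P\in\cP^+ .
\end{equation}
Let $\underline V$ and $\overline V$ be the infimum and the supremum of $V_2$ over Brownian structures. They are finite, since $\breve J_\cI(0)$ is bounded uniformly in $\cI$. By Proposition~\ref{prop:dec} and \eqref{eq:weak}, statements (a), (b) and the first part of (c) follow from
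\begin{equation}\label{eq:goal}
\sup_{\cP^-}\langle P,DD\T\rangle\ge2\underline V,\qquad\inf_{\cP^+}\langle P,DD\T\rangle\le2\overline V .
\end{equation}

\textbf{Step 2: the best case.} Take the data
\[
(\mathsf A,\mathsf B,\mathsf C,\mathsf Q,\mathsf R,\mathsf G,\mathsf L)=(A,B,0,Q,R,Q_T,L).
\]
Apply Lemma~\ref{lem:real} to a flow, with $Z=D$ and $N=DD\T$. Define
\[
dh=(A+F-\Lambda L)h\,dt+dm,\quad h_0=0,\qquad\alpha:=w-R^{-1}B\T Lh,\qquad z':=e+h .
\]
Then $\hat z'=h$, and
\[
dz'=(Az'+F\hat z'+B\alpha)dt+D\,dW+d\rho,\qquad z_0'=\rho_0 .
\]
By \eqref{eq:split}, Lemma~\ref{lem:cost}(i) and \eqref{eq:ecost}, we have $\mathcal J(z',\alpha)\le c+C\gamma$. If $z$ solves \eqref{eq:z} with the same $\alpha$, Gronwall's inequality gives $\sup_t\E|z_t-z_t'|^2\le C\gamma$. Since $\mathcal J^{1/2}$ is a seminorm,
\[
(2\underline V)^{1/2}\le\mathcal J(z,\alpha)^{1/2}\le(c+C\gamma)^{1/2}+C\gamma^{1/2}.
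\]
Thus, for $r<2\underline V$, the point $(DD\T,r)$ lies outside the closure of $\mathcal C$. Lemma~\ref{lem:sep} provides a certificate $Y$ with $\langle Y,DD\T\rangle>r$. For $\Theta=-R^{-1}B\T Y$ we have $\mathcal H^\Theta=\cR(Y)$, so $Y\in\cP^-$. This proves the first inequality in \eqref{eq:goal}.

\textbf{Step 3: disclosure of the adjoint process.} Fix $\eta>0$. Take $l=2n$, write $w=(w^1,w^2)$, and choose the data
\begin{gather*}
\mathsf A=-A\T,\qquad\mathsf Bw=-Q^{1/2}w^1,\qquad\mathsf Cw=w^2,\qquad\mathsf Q=\Lambda,\qquad|w|^2_{\mathsf R}=|w^1|^2,\\
\mathsf G=(Q_T+\eta I)^{-1},\qquad\mathsf L=(L+\eta I)^{-1}.
\end{gather*}
Apply Lemma~\ref{lem:real} to a flow and to any pair with $N\ge ZZ\T$. In the resulting structure $\cI$, let $(z,\alpha)$ be optimal for Problem 2($\cI$). Put $a:=Az+F\hat z+B\alpha$, and let $M$ be as in Lemma~\ref{lem:cost}(ii). It\^o's formula, applied in $\cF$ and in $\cG$ respectively, gives
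\begin{align*}
\E[(e_T+m_T)\T z_T]&=\E\int_0^T\big[(\mathsf Ae+\mathsf Bw)\T z+(e+m)\T a\big]dt+\langle Z,D\rangle,\\
\E[m_T\T\hat z_T]&=\E\int_0^Tm\T\hat a\,dt+\E\tr[m,M]_T .
\end{align*}
The stochastic integrals are true martingales, since all factors have square-integrable suprema. Subtract the two identities, and use $\hat e=0$, $\hat w=0$ and $\check a=A\check z+B\check\alpha$. The terms containing $A$ cancel, which leaves
\begin{equation}\label{eq:dual}
\langle Z,D\rangle=\E\Big\{e_T\T\check z_T+\int_0^T\big[(w^1)\T Q^{1/2}\check z-e\T B\check\alpha\big]dt+\tr[m,M]_T\Big\}.
\end{equation}
We bound the four terms as follows:
\begin{gather*}
2e_T\T\check z_T\le|e_T|_{\mathsf G}^2+|\check z_T|^2_{Q_T+\eta I},\qquad
2(w^1)\T Q^{1/2}\check z\le|w^1|^2+|\check z|^2_Q,\\
-2e\T B\check\alpha\le|e|_\Lambda^2+|\check\alpha|_R^2,\qquad
2\tr[m,M]_T\le\int_0^T\tr(\mathsf L\,d[m])+\int_{(0,T]}\tr\big((L+\eta I)d[M]\big).
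\end{gather*}
The last bound expresses that $\int\mathsf L^{1/2}dm-\int\mathsf L^{-1/2}dM$ has nonnegative quadratic variation.

By Lemma~\ref{lem:cost}(i), $\E\int\tr(L\,d[M])$ is at most the first expectation in \eqref{eq:split}. Optimality gives $\delta\,\E\int_0^T|\alpha|^2dt\le2\breve J_\cI(0)$. Hence $\E|\check z_T|^2+\E|M_T|^2\le C_0$, with $C_0$ independent of $\cI$ and $\eta$. Insert these bounds and \eqref{eq:ecost} into \eqref{eq:dual}, use $V_2(\cI)\le\overline V$, and let $\varepsilon\to0$. For every flow and every pair with $N\ge ZZ\T$, we obtain
\begin{equation}\label{eq:key}
2\langle Z,D\rangle\le c+C_\eta\|\sigma-N\|_1+2\overline V+C_0\eta .
\end{equation}

Fix $r>2\overline V+C_0\eta$. The set
\[
\mathcal D:=\big\{(N,\,2\langle Z,D\rangle-r):\ N\in L^1_{\cF^0},\ Z\in L^2_{\cF^0},\ N\ge ZZ\T\big\}
\]
is convex, and by \eqref{eq:key} it is at positive distance from $\mathcal C$. Lemma~\ref{lem:sep} gives a certificate $Y^1$ with
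\begin{equation}\label{eq:Y1}
\langle Y^1,N\rangle>2\langle Z,D\rangle-r\qquad\text{whenever }N\ge ZZ\T .
\end{equation}
Taking $Z=0$ and rescaling $N$ shows that $Y^1\ge0$.

\textbf{Step 4: inversion of the certificate.} Write $\Theta_1,\Theta_2$ for the two $n\times n$ blocks of $\Theta$. For the data of Step 3,
\begin{align}
\mathcal H^\Theta={}&\Lambda-AY-YA\T-YQY+(\Theta_1-Q^{1/2}Y)\T(\Theta_1-Q^{1/2}Y)\notag\\
&+\Theta_2\T\Xi+\Xi\Theta_2+\Theta_2\T Y\Theta_2 .\label{eq:H}
\end{align}
Put $Y^0_t:=\kappa\exp\{(2\|A\|_\infty+\|Q\|_\infty)(t-T)\}I$ for $t<T$, and $Y^0_T:=\mathsf G$. By \eqref{eq:H}, $Y^0$ is a certificate when $\kappa\in(0,1]$ is so small that $\kappa I\le\mathsf G$ and $\kappa I\le\mathsf L$. For $\theta\in(0,1)$, the certificate $Y:=(1-\theta)Y^1+\theta Y^0$ is uniformly positive definite. Hence $P:=Y^{-1}$ is bounded, and $P_t\ge L_t+\eta I$ for $t<T$.

Choose $\Theta_1=Q^{1/2}Y$ and $\Theta_2=-P\Xi$ in \eqref{eq:H}. This gives
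\[
dY=\big(AY+YA\T+YQY-\Lambda+\Xi P\Xi\big)dt+dK'+\Xi\,dW^0
\]
with $K'$ nondecreasing. Let $K'^{\,c}$ be the continuous part of $K'$. In It\^o's formula for the inverse, the second-order term $P\Xi P\Xi P\,dt$ cancels the contribution of $\Xi P\Xi$. Therefore
\[
dP=-\cR(P)dt-P\,dK'^{\,c}\,P+\Delta P-P\Xi P\,dW^0 .
\]
The jumps $\Delta P$ are nonpositive, since $\Delta Y\ge0$. Resetting $P_T$ from $Q_T+\eta I$ to $Q_T$ adds one more nonpositive jump. Thus $P\in\cP^+$.

Now take $Z=(1-\theta)PD$ and $N=ZZ\T$ in \eqref{eq:Y1}. Since $(1-\theta)Y^1\le Y$,
\[
(1-\theta)\langle P,DD\T\rangle\ge\langle Y^1,N\rangle>2(1-\theta)\langle P,DD\T\rangle-r .
\]
So $\langle P,DD\T\rangle<r/(1-\theta)$. Letting $\theta\downarrow0$, $r\downarrow2\overline V+C_0\eta$ and $\eta\downarrow0$ proves the second inequality in \eqref{eq:goal}.

\textbf{Step 5: deterministic coefficients.} Use the last assertion of Lemma~\ref{lem:sep}. In Steps 3 and 4, omit $w^2$, so that $\mathsf C=0$, and admit only deterministic $N$ and $Z$ in $\mathcal D$. Then $\Xi=0$, and every $\Theta$ and $P$ constructed above is deterministic.
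\end{proof}

\subsection{Characterization of the Extremes}

We first decide when the solution of \cite{HFG} needs no modification. Let $z^*$ be the optimal state of Problem 2($\cI_0$), and put $\Sigma^*_t:=\E[z_t^*(z_t^*)\T|\cF^0_t]$. This matrix may be singular.

\begin{theorem}[Robustness of the Common-Noise Solution]\label{thm:crit}
Under Assumption~\ref{ass}, the following statements are equivalent.
\begin{itemize}
\item[(i)] $V(\cI)\le V(\cI_0)$ for every $\cI$.
\item[(ii)] $J_\cI(u^\Pi)\le V(\cI_0)$ for every $\cI$.
\item[(iii)] Almost surely, $\Sigma^*_t(\Pi_t-L_t)\Sigma^*_t\ge0$ for all $t\in[0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

Assume (iii). Let $\Phi$ be the fundamental matrix of $A-\Lambda\Pi$, and put $\mu:=\int\Phi^{-1}D\,dW$, so that $z^*=\Phi\mu$. Under $\alpha^\Pi$, in any structure,
\[
\Phi^{-1}_tz_t=\mu_t+\int_0^t\Phi^{-1}(F+\Lambda\Pi-\Lambda L)\hat z\,ds .
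\]
Projecting on $\cG$ gives $dM=\Phi\,d\hat\mu$. Let $E_t$ be the range of $[\mu]_t$. These subspaces are $\cF^0$-adapted and nondecreasing, and $\Phi_tE_t$ is the range of $\Sigma^*_t$. Since $\mu_s\in E_s$, we have $\hat\mu_s\in E_t$ for $s\le t$. Hence the range of $[\hat\mu]_t-[\hat\mu]_s$ lies in $E_t$, and (iii) gives
\[
\tr\big(\Phi_t\T(L_t-\Pi_t)\Phi_t\,([\hat\mu]_t-[\hat\mu]_s)\big)\le0 .
\]
Summing over fine partitions and using continuity, we get $\int_{(0,T]}\tr((L-\Pi)d[M])\le0$. Now \eqref{eq:id} and \eqref{eq:two} give (ii).

Suppose finally that (iii) fails. We show that a rare, unannounced disclosure raises the optimal cost. By continuity, there are $t_0\in(0,T)$ and $q\in\R^n$ such that the event $\Omega_0:=\{q\T\Sigma^*(L-\Pi)\Sigma^*q>0\}$ has positive probability. Here and in the formulas involving $q$ below, matrices are evaluated at $t_0$. Put $\chi:=1_{\Omega_0}q\T z^*_{t_0}$. Given $\cF^0_{t_0}$, the vector $z^*_{t_0}$ is centered Gaussian, so
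\[
\psi:=\E[z^*_{t_0}|\cF^0_{t_0},\chi]=1_{\Omega_0}\frac{\Sigma^*q\,\chi}{q\T\Sigma^*q},\qquad g:=\E[\psi\T(L_{t_0}-\Pi_{t_0})\psi]>0 .
\]
Let $\iota$ be a Bernoulli variable with mean $\varepsilon$, independent of $(W^0,W)$. Let $\cI$ agree with $\cI_0$ before $t_0$, and for $t\ge t_0$ set
\[
\cG_t=\cF^0_t\vee\sigma(\iota,\iota\chi),\qquad\cF_t=\cF^1_t\vee\sigma(\iota).
\]
Let $(z,\alpha)$ be optimal for Problem 2($\cI$). By Proposition~\ref{prop:dec}, $\hat z$ and $\hat\alpha$ vanish before $t_0$. Martingale representation and $[M,W^0]=0$ show that $M$ is constant except for the jump $\iota\,\E[z_{t_0}|\cF^0_{t_0},\chi]$ at $t_0$. Put $\nu^2:=\E\int_0^{t_0}|\alpha+R^{-1}B\T\Pi z|^2dt$. Then $\E|z_{t_0}-z^*_{t_0}|^2\le C\nu^2$. Since $z_{t_0}$ is $\cF^1_{t_0}$-measurable and $\iota$ is independent of $\cF^1_{t_0}$, \eqref{eq:id} yields
\[
2V_2(\cI)-2V_2(\cI_0)\ge\delta\nu^2+\varepsilon(g-C\nu-C\nu^2)\ge\varepsilon g-C'\varepsilon^2
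\]
for small $\varepsilon$, with constants independent of $\varepsilon$. The right-hand side is positive for small $\varepsilon$, so (i) fails.
\end{proof}

For a scalar state, both obstacle problems have an optimizer that does not depend on $D$.

\begin{corollary}[Reflected Riccati Equations]\label{cor:scalar}
Suppose that Assumption~\ref{ass} holds and $n=1$. Put $G^+:=\max(Q_T,\bar Q_T)$ and $G^-:=\min(Q_T,\bar Q_T)$. The reflected equations
\begin{gather*}
dP^\pm=-\cR(P^\pm)dt-dK^\pm+\Psi^\pm dW^0,\qquad P^\pm_T=G^\pm,\\
\pm(P^\pm-L)\ge0,\qquad\pm K^\pm\text{ continuous and nondecreasing},\qquad\int_0^T(P^\pm-L)\,dK^\pm=0
\end{gather*}
have bounded solutions, and
\[
\sup_\cI V(\cI)=\sup_\cI J_\cI(u^{P^+})=V_1+\tfrac12\langle P^+,DD\T\rangle,\qquad\inf_\cI V(\cI)=V_1+\tfrac12\langle P^-,DD\T\rangle .
\]
\end{corollary}

\begin{proof}
Replace $\cR$ by the Lipschitz generator $f(p):=2Ap+Q-\Lambda\min(\max(p,0),c)^2$, with $c$ to be chosen. A reflected equation with a Lipschitz generator, square-integrable data and a continuous obstacle compatible with the terminal value has a unique square-integrable solution \cite[Theorem 5.2]{EKPPQ}. This gives $P^\pm$.

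Let $P\ge L$ be a bounded supersolution for $f$ with $P_T\ge G^+$. Fix $t$, and let $\tau$ be the first time $s\ge t$ at which $P^+_s=L_s$, or $T$ if there is none. On $[t,\tau]$ the process $K^+$ is constant, and $P_\tau\ge P^+_\tau$. Linearizing $f$ gives, for a bounded process $\lambda$,
\[
P_t-P_t^+\ge\E\big[e^{\int_t^\tau\lambda_sds}(P_\tau-P_\tau^+)\,\big|\,\cF^0_t\big]\ge0 .
\]
Apply this to $P_t=c_0e^{c_0(T-t)}$, which is such a supersolution for a large $c_0$ independent of $c$. The symmetric argument applies to $P^-$ and the subsolution $0$. Hence $0\le P^-\le L\le P^+\le c_0e^{c_0T}$, and the truncation is inactive for $c=c_0e^{c_0T}$.

The same comparison holds for $\cR$, because the processes compared are bounded. Applied to $P\in\cP^\pm$ with $P_T$ replaced by $P_{T-}$, it gives $\pm(P-P^\pm)\ge0$ on $[0,T)$. Once its terminal value is reset to $Q_T$, the process $P^\pm$ itself belongs to $\cP^\pm$. The formulas now follow from Theorem~\ref{thm:main}.
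\end{proof}

In the two examples below, $\xi,b,D^0,\zeta,\varpi$ vanish, so that $V_1=0$.

\begin{example}[An Unbounded Gap]
Let $n=d=k=T=1$, $A=B=Q=S=0$ and $R=D=Q_T=1$. For $\lambda\ge1$, let $F=-\lambda$ and $H=1-\sqrt\lambda$. Then $\Pi\equiv1$, $L_t=\lambda e^{-2\lambda(1-t)}$ and $P^+\equiv\lambda$. Therefore $V(\cI_0)=\frac12$ and $V(\cI_1)<\frac14$, whereas $\sup_\cI V(\cI)=\lambda/2$.
\end{example}

\begin{example}[A Closed Form in Every Dimension]
Let $d=k=n$, $A=F=Q=S=0$ and $B=R=D=I$, with $Q_T$ deterministic. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $(I+TQ_T)^{-1}(I+T\bar Q_T)$. Then $V(\cI_0)=\frac12\log\det(I+TQ_T)$, and
\[
\sup_\cI V(\cI)=V(\cI_0)+\frac12\sum_{\lambda_i>1}\log\lambda_i,\qquad\inf_\cI V(\cI)=V(\cI_0)+\frac12\sum_{\lambda_i<1}\log\lambda_i .
\]
Indeed, both equations in \eqref{eq:ric} read $\dot P=P^2$. The solution with symmetric terminal value $G$ is $P^G_t=G(I+(T-t)G)^{-1}$. It exists on $[0,T]$ exactly when $I+TG>0$. It is then monotone in $G$, and $\int_0^T\tr P^G_tdt=\log\det(I+TG)$.

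Take a deterministic $P\in\cP^\pm$ and put $G:=P_{T-}$. The linear equation satisfied by $P-P^G$ shows that $\pm(P-P^G)\ge0$ as long as $P^G$ exists. For $P\in\cP^-$ this also excludes blow-up of $P^G$. Conversely, if $I+TG>0$, $\pm(G-Q_T)\ge0$ and $\pm(G-\bar Q_T)\ge0$, then $P^G$ belongs to $\cP^\pm$ once its terminal value is reset.

By Theorem~\ref{thm:main}(c), it remains to optimize $\det(I+TG)$ over such $G$. A congruence maps $I+TQ_T$ to $I$, maps $I+T\bar Q_T$ to $\operatorname{diag}(\lambda_i)$, and maps $I+TG$ to some $X>0$. Hadamard's inequality, applied to $X^{-1}$ in the upper case and to $X$ in the lower case, shows that the optimizers are $\operatorname{diag}(\max(1,\lambda_i))$ and $\operatorname{diag}(\min(1,\lambda_i))$.

Two symmetric matrices have a least upper bound only if they are comparable \cite{Kadison}. So in this example $\cP^+$ has no least element unless $Q_T$ and $\bar Q_T$ are comparable. This is why the argument of Corollary~\ref{cor:scalar} does not extend to $n\ge2$.
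\end{example}

\section{Conclusion}\label{sec:concl}

For LQ conditional McKean--Vlasov problems with additive noise and a deterministic initial state, under Assumption~\ref{ass}, we have found the best and the worst optimal costs over all information structures. The two Riccati equations that decouple in \cite{HFG} interact through an obstacle once private shocks may be disclosed. The worst cost is guaranteed, to any accuracy, by changing one gain in the known feedback. For a scalar state this gain comes from a reflected equation and the guarantee is exact. We do not claim that an extremal filtration always exists, nor that the obstacle problems always have optimizers when $n\ge2$.

\appendix

\section{Proof of Lemma~\ref{lem:cost}}\label{app:A}

\textbf{Step 1: the martingale $M$.} Put $a:=Az+F\hat z+B\alpha$ and $M:=\hat z-\int\hat a\,dt$. By the tower property, $M$ is a $\cG$-martingale. Doob's inequality gives $\E\sup_t|\hat z_t|^2<\infty$, so $M$ is square integrable. The process $zW^0-\int aW^0dt$ is an $\cF$-martingale. Hence $\hat zW^0-\int\hat aW^0dt$ is a $\cG$-martingale. By It\^o's formula, $[M,W^0]$ is then a continuous local martingale of finite variation, and so it vanishes.

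\textbf{Step 2: a product rule.} Let $P$ be bounded and $\cF^0$-adapted, with $dP=-f\,dt-dK+\Psi dW^0$, where $f$ is bounded and $K$ is monotone. Let $X=\mathsf a+\mathsf m$ be an $\mathbb S^n$-valued semimartingale in $\cF$ or in $\cG$, with $X_0=0$ and $\E\sup_t|X_t|<\infty$. Suppose that $\mathsf a$ has integrable variation and that $\mathsf m$ is a local martingale with $[\mathsf m,W^0]=0$. Put
\[
\tau_j:=T\wedge\inf\Big\{t:|K_t|+\int_0^t|\Psi|^2ds\ge j\Big\}.
\]
Almost surely, $\tau_j=T$ for large $j$. The jumps of $K$ are bounded, so $K$ is bounded up to $\tau=\tau_j$. Integration by parts gives
\begin{equation}\label{eq:prod}
\E\tr(P_\tau X_\tau)=\E\int_{(0,\tau]}\big[\tr(P_{t-}d\mathsf a_t)-\tr(X_tf_t)dt-\tr(X_tdK_t)\big].
\end{equation}
The common jumps of $X$ and $K$ are included in the last term, which contains $X_t$ rather than $X_{t-}$. The stochastic integrals have zero mean by the Burkholder--Davis--Gundy inequality.

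\textbf{Step 3: completion of squares.} For (i), apply \eqref{eq:prod} with $P=L$ and $X=hh\T$, and let $j\to\infty$. This gives
\[
\E|h_T|^2_{\bar Q_T}=\E\int_0^T\big[2h\T LB\beta+h\T L\Lambda Lh-|h|^2_{\bar Q}\big]dt+\E\int_{(0,T]}\tr(L\,d[M]),
\]
which is the asserted identity.

For (ii), apply \eqref{eq:prod} to $zz\T$ in $\cF$ and to $\hat z\hat z\T$ in $\cG$, and subtract. The processes $P,K$ are $\cG$-optional, and the optional projection of $\check z\hat z\T$ is zero, so the mixed terms disappear. Let $j\to\infty$, using monotone convergence for the $dK$ term and dominated convergence for the others. Since $\check a=A\check z+B\check\alpha$, we obtain
\begin{align*}
\E|\check z_T|^2_{Q_T}={}&\langle P,DD\T\rangle+\E\int_0^T\big[2\check z\T PB\check\alpha+\check z\T P\Lambda P\check z-|\check z|_Q^2\big]dt\\
&-\E\int_{(0,T]}\tr(P_{t-}d[M]_t)-\E\int_{(0,T]}\check z_t\T dK_t\,\check z_t .
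\end{align*}
Together with (i) and \eqref{eq:split}, this proves \eqref{eq:id}. \qed

\section{Proof of Lemma~\ref{lem:real}}\label{app:B}

\textbf{Step 1: correction of the flow.} Put
\[
\Sigma':=\Sigma+\varepsilon I,\qquad\Theta:=X(\Sigma')^{-1},\qquad U':=\Theta\Sigma'\Theta\T .
\]
A Schur complement gives $U'\le U$. In particular $\varepsilon\Theta\Theta\T\le U$, so $\Theta\in L^2_{\cF^0}$. Let $\Delta^+$ and $\Delta^-$ be the positive and negative parts of the symmetric matrix $\Delta:=\sigma-N-\varepsilon(\mathsf A+\mathsf A\T)$. Then $\|\Delta^\pm\|_1\le C\gamma$. Define the nonnegative integrable processes
\[
\Gamma':=\Gamma+\Delta^-,\qquad N':=N-ZZ\T+\Delta^++\mathsf C(U-U')\mathsf C\T .
\]
With $\tilde A:=\mathsf A+\mathsf B\Theta-\Gamma'(\Sigma')^{-1}$ and $\tilde C:=\mathsf C\Theta$, the flow equation becomes
\begin{equation}\label{eq:Sig}
d\Sigma'=\big[\tilde A\Sigma'+\Sigma'\tilde A\T+\tilde C\Sigma'\tilde C\T+ZZ\T+N'+\Gamma'\big]dt+(\tilde C\Sigma'+\Sigma'\tilde C\T)dW^0,
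\end{equation}
with $\Sigma'_0=\varepsilon I$.

\textbf{Step 2: the signal.} From the uniform variable, construct a standard Gaussian vector $g\in\R^n$ and $n$-dimensional Wiener processes $W',W''$, mutually independent and independent of $(W^0,W)$. Let $\cF$ be the augmented filtration of $g,W^0,W,W',W''$.

Almost surely, $\tilde A$ is integrable and $\tilde C$ is square integrable in time. Hence $d\Phi=\tilde A\Phi\,dt+\tilde C\Phi\,dW^0$, $\Phi_0=I$, has a continuous, invertible, $\cF^0$-adapted solution. Set
\begin{gather*}
\mu_t:=\sqrt\varepsilon\,g+\int_0^t\Phi^{-1}\big(Z\,dW+(N')^{1/2}dW'-(\Gamma')^{1/2}dW''\big),\qquad e:=\Phi\mu,\qquad w:=\Theta e,\\
O_t:=\int_0^t(\Gamma')^{1/2}(\Sigma')^{-1}e\,ds+W''_t,\qquad m_t:=\int_0^t(\Gamma')^{1/2}dO,\qquad\rho_t:=\sqrt\varepsilon\,g+\int_0^t(N')^{1/2}dW' .
\end{gather*}
It\^o's formula gives \eqref{eq:e}.

\textbf{Step 3: the conditional law.} Given $\cF^0_T$, the process $(\mu,O)$ is centered Gaussian, and $(\mu,W'')$ has independent increments. The conditional covariance of $\mu_t$ is
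\[
\Upsilon_t=\varepsilon I+\int_0^t\Phi^{-1}(ZZ\T+N'+\Gamma')(\Phi^{-1})\T ds .
\]
The process $\Phi\Upsilon\Phi\T$ solves the linear equation \eqref{eq:Sig}, so it equals $\Sigma'$. Thus $e_t$ and $w_t$ have conditional covariances $\Sigma'_t$ and $U'_t$. In particular, $e$, $w$ and the drift of $O$ belong to $L^2_\cF$. Since $\Upsilon\Phi\T(\Sigma')^{-1}=\Phi^{-1}$, we have for $s\le t$
\[
\E[\mu_tO_s\T|\cF^0_T]=\int_0^s\Upsilon\Phi\T(\Sigma')^{-1}(\Gamma')^{1/2}dr-\int_0^s\Phi^{-1}(\Gamma')^{1/2}dr=0 .
\]
Consequently, $e_t$ and $w_t$ have zero mean given $\mathcal O_t:=\cF^0_T\vee\sigma(O_s:s\le t)$. It follows that $O$ is a continuous $\mathcal O$-martingale with $[O]_t=tI$. By L\'evy's theorem, $O$ is a Wiener process independent of $W^0$.

Let $\cG$ be the augmented filtration of $(W^0,O)$. Then $(\cG,\cF)$ is a Brownian information structure, with $\hat e=0$ and $\hat w=0$. The process $m$ is a $\cG$-martingale with $d[m]=\Gamma'dt$ and $[m,W^0]=0$. The left-hand side of \eqref{eq:ecost} equals
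\[
\langle\mathsf Q,\Sigma'\rangle+\langle\mathsf R,U'\rangle+\langle\mathsf L,\Gamma'\rangle+\E\tr(\mathsf G\Sigma'_T)\le c+C\gamma .
\]
If $\mathsf C=0$ and $N=ZZ\T$, then $N'=\Delta^+$, and hence $\E|\rho_T|^2\le C\gamma$. \qed

\section{Proof of Lemma~\ref{lem:sep}}\label{app:C}

\textbf{Step 1: separation.} The dual of $L^1_{\cF^0}$ is $L^\infty_{\cF^0}$, and $\mathcal C$ is a cone. The Hahn--Banach theorem therefore gives a symmetric $Y\in L^\infty_{\cF^0}$ and $\lambda\in\R$ with
\[
\langle Y,\sigma\rangle\le\lambda c'\quad\text{on }\mathcal C,\qquad\langle Y,N\rangle>\lambda s\quad\text{on }\mathcal D .
\]
Since $(0,1)\in\mathcal C$, we have $\lambda\ge0$. The flows $(0,0,0,\Gamma,\Gamma)$ show that $Y\le\lambda\mathsf L$ almost everywhere. If $\lambda=0$, this contradicts $\langle Y,N\rangle>0$ with $N\ge0$. We may thus assume that $\lambda=1$. It remains to show that a version of $Y$ is a certificate.

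\textbf{Step 2: test flows.} Let $\Theta\in L^\infty_{\cF^0}$, and let $d\Phi=\mathsf C\Theta\Phi\,dW^0$ with $\Phi_0=I$. Put $Y_T:=\mathsf G$, and define
\[
\mathcal Y^\Theta_t:=\Phi_t\T Y_t\Phi_t+\int_0^t\Phi\T h^\Theta\Phi\,dr\quad(t\le T),\qquad\mathcal Y^\Theta_t:=\mathcal Y^\Theta_T\quad(t>T).
\]
Fix $s<T$, $E\in\cF^0_s$, $q\in\R^n$, and a smooth $\varphi\ge0$ with compact support in $(s,\infty)$. The processes $\Sigma=1_E\varphi\,\Phi qq\T\Phi\T$, $X=\Theta\Sigma$, $U=\Theta\Sigma\Theta\T$ and $\Gamma=0$ form a flow with source
\[
\sigma=1_E\dot\varphi\,\Phi qq\T\Phi\T-(\mathsf A+\mathsf B\Theta)\Sigma-\Sigma(\mathsf A+\mathsf B\Theta)\T .
\]
After an integration by parts in time, the inequality $\langle Y,\sigma\rangle\le c$ reads
\[
\int_s^\infty\dot\varphi(t)\,\E[1_Eq\T\mathcal Y^\Theta_tq]\,dt\le0 .
\]
Hence
\begin{equation}\label{eq:mono}
t\mapsto\E[1_Eq\T\mathcal Y^\Theta_tq]\ \text{ agrees almost everywhere on }(s,\infty)\text{ with a nondecreasing function.}
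\end{equation}

\textbf{Step 3: a c\`adl\`ag version.} For $\Theta=0$ we have $\Phi=I$, and $\mathcal Y^0$ is bounded. Put
\[
\mathcal S^j_t:=\E\Big[j\int_t^{t+1/j}\mathcal Y^0_r\,dr\,\Big|\,\cF^0_t\Big],\qquad t\le T .
\]
By \eqref{eq:mono}, $q\T\mathcal S^jq$ is a submartingale for every $q$, and it decreases in $j$. Let $\mathcal S$ be the limit of $\mathcal S^j$. Then $q\T\mathcal Sq$ is a bounded submartingale. Its expectation at $t$ is the right limit at $t$ of a nondecreasing function, and is therefore right-continuous. So $\mathcal S$ has a c\`adl\`ag modification, by polarization.

Lebesgue differentiation gives $\mathcal S=\mathcal Y^0$ almost everywhere, and $\mathcal S_T=\mathcal Y^0_T$. Thus $\mathcal S-\int h^0dt$ is a bounded c\`adl\`ag version of $Y$ with $Y_T=\mathsf G$. By right continuity, $Y_t\le\mathsf L_t$ for all $t<T$. The Doob--Meyer decomposition of a bounded submartingale has square-integrable parts. With martingale representation, this gives $Y=Y_0+\mathsf K+\int\Xi\,dW^0$, where $\Xi\in L^2_{\cF^0}$ and $\mathsf K$ is predictable and of finite variation.

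\textbf{Step 4: the differential inequality.} For bounded $\Theta$, the process $\mathcal Y^\Theta$ is now c\`adl\`ag with an integrable supremum. The function in \eqref{eq:mono} is then right-continuous, and hence nondecreasing on $[s,\infty)$. So $q\T\mathcal Y^\Theta q$ is a submartingale for every $q$. By It\^o's formula, the predictable finite-variation part of $\mathcal Y^\Theta$ is
\[
\int\Phi\T(d\mathsf K+\mathcal H^\Theta dt)\Phi .
\]
This process is nondecreasing, by uniqueness of the Doob--Meyer decomposition. Since $\Phi$ is continuous and invertible, $\mathsf K+\int\mathcal H^\Theta dt$ is nondecreasing as well. For $\Theta\in L^2_{\cF^0}$, apply this to $\Theta1_{\{|\Theta|\le j\}}$ and pass to the limit pathwise by dominated convergence.

In the deterministic case, separate $\mathcal D$ from the cone defined by the deterministic flows, within $L^1([0,T];\mathbb S^n)\times\R$. Then repeat Steps 2--4 with $E=\Omega$ and deterministic $\Theta$. \qed

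\end{document}
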